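# Two Phase Transitions in the Cost of Secrecy for the AWGN Channel with Feedback: A Low-SNR Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Su et al. recently bounded the least blocklength $N^*$ at which one Gaussian symbol can be sent over the additive white Gaussian noise (AWGN) wiretap channel with noise-free feedback, average power $P$, excess-distortion probability $\varepsilon$ and leakage rate $\delta$. Their converse does not involve $\delta$, and they asked for one that does. This paper gives such a converse, with matching codes, in the limit $P\to0$ with the distortion threshold, $\varepsilon$ and the positive noise variances fixed. Let $C(P)$ be the channel capacity. For $\delta\gg P^2$, the product $N^*C(P)$ tends to the least mutual information of a test channel meeting the distortion target. Across the window $\delta\asymp P^2$, the limit follows a curve given by a convex program and rises to the least *capacity* of such a test channel. It stays there while $\ln(1/\delta)\ll P^{-1/3}$, and takes a third value once $\ln(1/\delta)\gg P^{-1/3}$. The three values are distinct whenever the target cannot be met without communication. In the window $\ln(1/\delta)\asymp P^{-1/3}$ we obtain only bounds.

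## I. Introduction

### A. Problem formulation

We use the model of Su et al. [1]. Alice observes one symbol $S\sim\mathcal N(0,\sigma_s^2)$. At time $i\in\{1,\dots,N\}$,

$$Y_i=X_i+\eta_i,\qquad Z_i=X_i+\eta_{e,i},\qquad \widetilde Z_i=Y_i+\widetilde\eta_{e,i}.$$

Bob receives $Y_i$ and feeds it back exactly. Eve receives $W_i=(Z_i,\widetilde Z_i)$. The noises are centered Gaussian with positive variances $\sigma_\eta^2,\sigma_e^2,\widetilde\sigma_e^2$. They are independent across time, of each other, and of $S$.

**Definition 1.** An $(N,P)$-feedback code consists of encoders $X_i=\varphi_i(S,Y^{i-1})$ with $\mathbb E\sum_iX_i^2\le NP$ and a decoder $\widehat S=\psi(Y^N)$. Its excess-distortion probability, total leakage and leakage rate are

$$\mathcal P_{d,N}=\mathbb P[(S-\widehat S)^2\ge d],\qquad \ell=I(S;W^N),\qquad L_N=\ell/N.$$

For $\delta>0$, let $N^*$ be the least $N$ admitting a code with $\mathcal P_{d,N}\le\varepsilon$ and $L_N\le\delta$. The $\delta$-secrecy capacity is $\mathcal C_{\rm s}^{\rm f}(d,\varepsilon,\delta)=1/N^*$.

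Throughout, the variances, $d>0$ and $\varepsilon$ are fixed, while $P\to0$ and $\delta=\delta(P)$. We assume $0<\varepsilon<\mathbb P[S^2\ge d]$, since for larger $\varepsilon$ Bob can simply output $0$.

### B. Literature review

Gündüz, Brown and Poor [2] proved that the Schalkwijk–Kailath (SK) scheme [3] achieves the secrecy capacity of the Gaussian wiretap channel with feedback, and that secrecy costs no rate there. Without an eavesdropper, Truong, Fong and Tan [4] bounded the finite blocklength performance under an average power constraint. Kostina, Polyanskiy and Verdú [5] found the minimum energy for sending $k$ source symbols with feedback up to a term $O(\log k)$.

Su et al. [1] introduced the single-symbol problem above. They analyzed a modified SK scheme, proved a converse that ignores Eve, and compared the two at low signal-to-noise ratio (SNR). They left open both the gap between their bounds and the derivation of a converse that uses secrecy.

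Our proofs draw on several known ideas.

- Steering a Gaussian variable at minimum energy is due to Föllmer; see [6], [7].
- Keys from feedback appear in [2], [8], and keys from wrapped Gaussian variables in [9].
- Secret spreading, secret timing and energy detection are standard in covert communication [10], [11].
- Moment matching for Gaussian mixtures is a tool of statistical lower bounds [12].
- Analytic continuation produces an exponent $1/3$ in trace reconstruction [13], [14].

### C. Contribution of this paper

Put $\gamma=\sigma_e^{-2}+(\sigma_\eta^2+\widetilde\sigma_e^2)^{-1}$, so that $\gamma P$ is Eve's SNR. We determine the following limits as $P\to0$. The constants are defined in Section II and do not depend on the noise variances.

| Secrecy threshold | $\lim N^*C(P)$ |
|---|---|
| $\delta/P^2\to\infty$ | $r_\infty$ |
| $2\sqrt\delta/(\gamma P)\to\lambda\in(0,\infty)$ | $r_\lambda$ |
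| $\delta/P^2\to0$ and $P^{1/3}\ln(1/\delta)\to0$ | $r_0$ |
| $P^{1/3}\ln(1/\delta)\to\infty$ | $r_{\rm B}$ |

We also prove $r_\infty<r_0<r_{\rm B}$, so both transitions really occur. In the first row secrecy is inactive, and the value comes from Föllmer's construction and data processing. The contribution lies in the other three rows.

At the first transition, Eve begins to learn about $S$ from Alice's mean energy, so every source value must use the same mean energy. Rare amplified decoys then hide the remaining differences down to a leakage of $e^{-cN^{1/3}}$. Beyond the second transition, Bob's log-likelihood ratio must have nearly the same distribution for all source values.

### D. Notation

Logarithms are natural. We write $C(P)=\frac12\ln(1+P/\sigma_\eta^2)$ and $R(d)=\frac12\ln(\sigma_s^2/d)$. The Gaussian tail function is $Q$, the binary divergence is $\mathrm{kl}(p\|u)$, the binary entropy is $H_{\rm b}$, and $\operatorname{sd}$ is standard deviation. The letter $c$ denotes positive constants that do not depend on $P$.

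## II. Preliminaries

The modified SK scheme [1, Theorem 2] gives $N^*\le\max\{N_2,N_3\}$. As $P\to0$, the two terms satisfy

$$N_2C(P)\to R(d)+\ln Q^{-1}(\varepsilon/2),\qquad N_3\sim\frac{\sigma_\eta^2(\sigma_e^{-2}+\widetilde\sigma_e^{-2})}{2\delta}\ \text{ if }\delta=o(P).\tag{1}$$

We now define the quantities that replace (1). For $u\in[0,1]$, $x\ge0$ and a probability measure $\mu$ on $\mathbb R$, let

$$g(u,x)=\max\{p:\mathrm{kl}(p\|u)\le x\},\qquad q_\mu(s)=\mu\big((s-\sqrt d,s+\sqrt d)\big).$$

For $\lambda\in[0,\infty]$ and $r>0$, define

$$\Pi_\lambda(r)=\sup_{\mu,\ \rho\ge0}\big\{\mathbb E\,g(q_\mu(S),\rho(S)):\ \mathbb E\rho(S)\le r,\ \operatorname{sd}\rho(S)\le\lambda r\big\}.$$

The last constraint is void for $\lambda=\infty$. For a nonincreasing probability density $h$ on $[0,1]$, put $\beta_h(u)=\int_0^uh$, and define

$$\Pi_{\rm B}(r)=\sup_{\mu,\,h}\Big\{\mathbb E\,\beta_h(q_\mu(S)):\ \int_0^1h\ln h\le r\Big\}.$$

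Finally, let

$$r_\lambda=\inf\{r:\Pi_\lambda(r)\ge1-\varepsilon\},\qquad r_{\rm B}=\inf\{r:\Pi_{\rm B}(r)\ge1-\varepsilon\}.$$

**Remark 1.** Among laws within divergence $x$ of $\mu$, the largest mass on $(s-\sqrt d,s+\sqrt d)$ is $g(q_\mu(s),x)$. Hence the three main constants are infima over the test channels $P_{\widehat S|S}$ that meet the distortion target:

- $r_\infty$ is the infimum of $I(S;\widehat S)$.
- $r_0$ is the infimum of $\inf_\mu\sup_sD(P_{\widehat S|S=s}\|\mu)$, the capacity of the test channel.
- $r_{\rm B}$ is the infimum, also over $\mu$, of the divergence of a single pair of laws that dominates all pairs $(P_{\widehat S|S=s},\mu)$ in Blackwell's order [15].

**Lemma 1.**

1. The function $g$ is continuous, concave and nondecreasing in each argument, and $|g(u,x)-g(u,x')|\le\sqrt{|x-x'|/2}$. For $x>0$, we have $g(u,x)\to0$ and $g(u,x)/u\to\infty$ as $u\downarrow0$.
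2. We have $\Pi_{\rm B}\le\Pi_0\le\Pi_\lambda\le\Pi_\infty$. Each of these is concave and nondecreasing. Each equals $1-\varepsilon$ at its threshold $r_{\rm B}$ or $r_\lambda$, which lies in $(0,\infty)$, and exceeds $1-\varepsilon$ above it.
3. For any code, with $\mu$ the law of $\psi(\eta^N)$,
$$\mathbb P[(S-\widehat S)^2<d\mid S=s]\le g\Big(q_\mu(s),\frac{\mathbb E[\|X^N\|^2\mid S=s]}{2\sigma_\eta^2}\Big).$$

*Proof.* See Appendix A. ∎

## III. New Bounds on $\mathcal C_{\rm s}^{\rm f}(d,\varepsilon,\delta)$

### A. Main Results

All statements are under the standing assumptions of Section I-A.

**Theorem 1 (Upper bound on $\mathcal C_{\rm s}^{\rm f}$).** Let $P\to0$.

1. If $2\sqrt\delta/(\gamma P)\to\lambda\in[0,\infty]$, then $\limsup\mathcal C_{\rm s}^{\rm f}/C(P)\le1/r_\lambda$.
2. If $P^{1/3}\ln(1/\delta)\to\infty$, then $\limsup\mathcal C_{\rm s}^{\rm f}/C(P)\le1/r_{\rm B}$.

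*Proof.* In part 1, Eve uses a clipped energy detector. In part 2, she estimates the Laplace transform of Bob's log-likelihood ratio near the origin, and we continue it analytically. See Section IV-A. ∎

**Theorem 2 (Lower bound on $\mathcal C_{\rm s}^{\rm f}$).** Let $P\to0$.

1. If $2\sqrt\delta/(\gamma P)\to\lambda\in(0,\infty]$, then $\liminf\mathcal C_{\rm s}^{\rm f}/C(P)\ge1/r_\lambda$.
2. If $P^{1/3}\ln(1/\delta)\to0$, then $\liminf\mathcal C_{\rm s}^{\rm f}/C(P)\ge1/r_0$.
3. For every positive $\delta(P)$, $\liminf\mathcal C_{\rm s}^{\rm f}/C(P)\ge1/r_{\rm B}$.

*Proof.* All three schemes take a key from the first channel use and steer Bob's output. They hide the steering by spreading, by decoys and by a permutation, respectively. See Section IV-B. ∎

**Theorem 3 (Separation of the limits).** For $0<\lambda\le\infty$,

$$0<r_\infty\le r_\lambda<r_0<r_{\rm B}.$$

Moreover, $r_\lambda\to r_0$ as $\lambda\downarrow0$ and $r_\lambda\to r_\infty$ as $\lambda\to\infty$. For every $\varepsilon$,

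$$r_\infty\le\frac12\ln\Big(\frac{\pi e}{2}\Big(\frac{\sigma_s^2}{d}+\frac13\Big)\Big),\qquad r_{\rm B}\le\ln\Big\lceil\frac{\sigma_sQ^{-1}(\varepsilon/2)}{\sqrt d}\Big\rceil.\tag{2}$$

As $\varepsilon\to0$, both $r_0$ and $r_{\rm B}$ equal $R(d)+\ln Q^{-1}(\varepsilon/2)+o(1)$.

*Proof.* See Section IV-C. ∎

The proofs also give the least leakage at a given blocklength.

**Corollary 1.** Fix $r>r_\infty$ and let $N=\lfloor r/C(P)\rfloor$. Let $\ell^*$ be the infimum of the total leakage over $(N,P)$-feedback codes with $\mathcal P_{d,N}\le\varepsilon$. For all sufficiently small $P$,

$$\ell^*=\begin{cases}\Theta(1/N),&r_\infty<r<r_0,\\ \exp(-\Theta(N^{1/3})),&r_0<r<r_{\rm B},\\ 0,&r>r_{\rm B}.\end{cases}$$

The implied constants may depend on $r$ and on the fixed parameters.

**Remark 2.** For $\delta=o(P)$, the rate guaranteed by (1) is only of order $\delta$. Theorem 2 gives order $P$ for every $\delta>0$. Theorem 3 also explains the term $\ln Q^{-1}(\varepsilon/2)$ in (1). If $P\to0$ first and $\varepsilon\to0$ afterwards, this unbounded term is unnecessary for $\delta\gg P^2$ and unavoidable for $\delta\ll P^2$.

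### B. Numerical Example

Take $\sigma_s^2=1$ and $\varepsilon=10^{-5}$ as in [1, Fig. 2], and $d=0.1$. Then (2), together with (15) below at $x=4$, gives

$$r_\infty\le1.894,\qquad 2.46\le r_0<r_{\rm B}\le2.64.$$

The first limit in (1) is $2.637$. So for $\delta\gg P^2$ the blocklength of [1] can be cut by more than 28%. Passing to $\delta\ll P^2$ raises the optimal blocklength by more than 29%. With the noise variances of that figure, $\gamma=1/21$, and the first transition occurs on the scale $\delta=P^2/1764$. These figures describe the limit $P\to0$ and are not bounds at a particular $P$.

## IV. Proofs

Rescaling all signals leaves $C(P)$ and $\gamma P$ unchanged, so we take $\sigma_\eta=1$. Then $C(P)\sim P/2$. We write $X$ for $X^N$, and similarly for other sequences. Define the function of Eve's observation

$$\zeta_i=\gamma^{-1/2}\Big(\frac{Z_i}{\sigma_e^2}+\frac{\widetilde Z_i}{1+\widetilde\sigma_e^2}\Big)=\sqrt\gamma\,X_i+V_i.$$

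Here $V_i$ is standard normal and independent of $(S,X^i,V^{i-1})$.

### A. Proof of Theorem 1

Suppose $\liminf N^*C(P)<r$, and put $n=2r/P$. Along a subsequence there are codes with

$$N\le n,\qquad \mathbb E\|X\|^2\le2r,\qquad \mathcal P_{d,N}\le\varepsilon,\tag{3}$$

and $\ell\le n\delta$. For $\lambda=\infty$, Lemma 1(3) gives $\Pi_\infty(r)\ge1-\varepsilon$ at once. For the other cases it suffices to prove that, under (3),

$$\limsup n\ell\le\gamma^2\lambda^2r^2<\infty\ \Longrightarrow\ \Pi_\lambda(r)\ge1-\varepsilon,\tag{4}$$

$$n^{-1/3}\ln(1/\ell)\to\infty\ \Longrightarrow\ \Pi_{\rm B}(r)\ge1-\varepsilon.\tag{5}$$

Steps (a)–(c) prove (4), and steps (d)–(f) prove (5). Let $\mu$ be the law of $\psi(\eta^N)$.

**Step (a): a clipped energy detector.** Put $U=\|\zeta\|^2-N$ and $U_0=\|V\|^2-N$. Then

$$U-U_0=\gamma\|X\|^2+2\sqrt\gamma\langle X,V\rangle.$$

The sum $\langle X,V\rangle$ is a martingale given $S$, with second moment at most $2r$. So $\mathbb E|U-U_0|\le c$. Also $\operatorname{Var}U_0\le2n$.

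Fix $a\ge1$; the constants $c$ below do not depend on $a$. Let $\bar U,\bar U_0$ be $U,U_0$ clipped to $[-a\sqrt n,a\sqrt n]$. Then $\bar U-\bar U_0=\chi\,(U-U_0)$, where $\chi\in[0,1]$ and $\chi=1$ if neither variable is clipped. By the Chebyshev and Markov inequalities,

$$\mathbb P[\chi\ne1]\le\mathbb P[|U_0|>a\sqrt n/2]+\mathbb P[|U-U_0|>a\sqrt n/2]\le8/a^2+o(1).$$

Define

$$v(s)=\frac1{2\gamma}\mathbb E[\bar U-\bar U_0\mid S=s],\qquad \rho_1(s)=\frac12\mathbb E[\chi\|X\|^2\mid S=s].$$

Since $v-\rho_1=\gamma^{-1/2}\mathbb E[(\chi-1)\langle X,V\rangle\mid S]$, the Cauchy–Schwarz inequality gives

$$\mathbb E|v-\rho_1|\le c/a+o(1).\tag{6}$$

**Step (b): truncating the code.** Replace $X_i$ by $X_i\mathbf 1\{\sum_{j\le i}X_j^2\le a\}$. This changes the transmission with probability at most $2r/a$. Let $2\rho_0(s)$ be the new mean energy given $S=s$. Then $\rho_0(s)\le\rho_1(s)+\frac a2\mathbb P[\chi\ne1\mid S=s]$. With Lemma 1(3), this gives

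$$\mathbb E\,g(q_\mu,\rho_0)\ge1-\varepsilon-2r/a,\qquad \mathbb E(\rho_0-\rho_1)^+\le4/a+o(1).\tag{7}$$

**Step (c): the leakage bounds the variance.** Let $F=(\bar U-\mathbb E\bar U)/\sqrt{2n}$, so $|F|\le\sqrt2\,a$. We have $\operatorname{Var}\bar U_0\le2n$ and $\mathbb E(\bar U-\bar U_0)^2\le2ca\sqrt n$. Hence $\mathbb EF^2\le1+o(1)$. Since $U_0$ is independent of $S$,

$$m(s):=\mathbb E[F\mid S=s]=\frac{2\gamma}{\sqrt{2n}}\big(v(s)-\mathbb Ev\big).$$

Let $\bar m$ be $m$ clipped to $[-n^{-1/4},n^{-1/4}]$. The Donsker–Varadhan inequality gives, uniformly in $s$,

$$D(P_{W|S=s}\|P_W)\ge\bar m(s)m(s)-\ln\mathbb Ee^{\bar m(s)F}\ge\bar m(s)m(s)-\big(\tfrac12+o(1)\big)\bar m(s)^2.$$

Averaging over $S$, we get

$$\ell\ge\big(\tfrac12-o(1)\big)\mathbb E\bar m^2+n^{-1/4}\,\mathbb E|m-\bar m|.$$

Set $\rho=\big(\mathbb Ev+\frac{\sqrt{2n}}{2\gamma}\bar m\big)^+$. The last inequality, (6) and $\ell=O(1/n)$ yield

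$$\operatorname{Var}\rho\le(1+o(1))\frac{n\ell}{\gamma^2}\le\lambda^2r^2+o(1),\qquad \mathbb E|\rho-\rho_1|\le c/a+o(1).$$

Shrink $\rho$ toward its mean until its standard deviation is at most $\lambda r$. Then scale it down until its mean is at most $r$. Since $\mathbb E\rho_1\le r$, this moves $\rho$ by at most $c/a+o(1)$ in $L^1$. The result is feasible for $\Pi_\lambda(r)$, so (7) and Lemma 1(1) give

$$\Pi_\lambda(r)\ge1-\varepsilon-2r/a-\sqrt{c/a}.$$

Letting $a\to\infty$ proves (4).

**Step (d): the Laplace transform near the origin.** Let $\mathbb P_0$ be the law of $\eta^N$. The log-likelihood ratio of $P_{Y|S}$ with respect to $\mathbb P_0$ is

$$\imath=\sum_{i=1}^N\big(X_iY_i-\tfrac12X_i^2\big).$$

Put $\mathcal M_s(\theta)=\mathbb E[e^{-\theta\imath}\mid S=s]$ and $\mathcal M=\mathbb E\mathcal M_S$. Since $\mathcal M_s(0)=\mathcal M_s(1)=1$, these functions are analytic and bounded by $1$ in the strip $0<\operatorname{Re}\theta<1$.

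**Lemma 2.** There are $c,\theta_*>0$, depending only on the noise variances, with the following property. For $0<\theta\le\theta_*$ there is a function $f$ of $W^N$ such that every code satisfies $\mathbb E[f\mid S]=\mathcal M_S(\theta)$ and $\mathbb Ef^2\le e^{2cN\theta^2}$.

*Proof.* See Appendix B. ∎

For a complex function $\phi$ with $|\phi|\le1$, let $\Phi(\theta)=\mathbb E[\phi(S)(\mathcal M_S(\theta)-\mathcal M(\theta))]$. Let $p_1,p_2$ be the densities of $P_{SW}$ and $P_S\times P_W$. Then $\int(\sqrt{p_1}-\sqrt{p_2})^2\le\ell$. By Cauchy–Schwarz, for $0<\theta\le\theta_*$,

$$|\Phi(\theta)|\le\int|f|\,|p_1-p_2|\le2e^{cn\theta^2}\sqrt\ell.$$

**Step (e): analytic continuation.** Put $\theta_0=n^{-1/3}$ and $K=\frac12\ln(1/\ell)-cn^{1/3}$, so that $\theta_0K\to\infty$. We have $|\Phi|\le2$ in the strip and $|\Phi|\le2e^{-K}$ on the slit $(0,\theta_0]$. The two-constants theorem gives

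$$|\Phi(\theta)|\le2e^{-K\omega(\theta)},$$

where $\omega(\theta)$ is the harmonic measure of the slit, seen from $\theta$ in the slit strip.

Let $\tau=\tan(\pi\theta_0/2)$. The map $\theta\mapsto\sqrt{\tan^2(\pi\theta/2)-\tau^2}$ takes the slit strip conformally onto the right half-plane, and takes the slit to the segment from $-\mathrm i\tau$ to $\mathrm i\tau$. For fixed real $t$, the image of $\frac12+\mathrm it$ converges to an interior point as $n\to\infty$. Hence $\omega(\frac12+\mathrm it)\ge c_t\theta_0$ for some $c_t>0$ and all large $n$.

It follows that $\Phi(\frac12+\mathrm it)\to0$ uniformly in $\phi$. That is, $\mathbb E|(\mathcal M_S-\mathcal M)(\frac12+\mathrm it)|\to0$. By dominated convergence,

$$\Delta(s):=\frac1{2\pi}\int_{\mathbb R}\frac{|(\mathcal M_s-\mathcal M)(\frac12+\mathrm it)|}{\frac14+t^2}\,dt\quad\text{satisfies}\quad\mathbb E\Delta(S)\to0.\tag{8}$$

**Step (f): one test for all source values.** Let $h$ be the nonincreasing rearrangement on $[0,1]$ of $e^\imath$ under $P_S\times\mathbb P_0$. Then $\int h=1$ and $\int h\ln h=\frac12\mathbb E\|X\|^2\le r$. Let $p(s)$ be Bob's success probability given $S=s$. For every $\kappa>0$,

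$$p(s)-\kappa q_\mu(s)\le\int(e^\imath-\kappa)^+d\mathbb P_0=1-\mathbb E[\min(1,\kappa e^{-\imath})\mid S=s].$$

The average of the right side over $S$ is $\int(h-\kappa)^+$. The Fourier transform of the Cauchy density gives

$$\min(1,y)=\frac1{2\pi}\int_{\mathbb R}\frac{y^{1/2+\mathrm it}}{\frac14+t^2}\,dt,\qquad y>0.$$

Therefore $p(s)\le\kappa q_\mu(s)+\int(h-\kappa)^++\sqrt\kappa\,\Delta(s)$. By continuity this also holds for $\kappa=0$.

Fix $u_0\in(0,1)$, and choose $u=\max(q_\mu(s),u_0)$ and $\kappa=h(u)\le1/u_0$. Then

$$\kappa u+\int(h-\kappa)^+=\beta_h(u)\le\beta_h(q_\mu(s))+g(u_0,r).$$

Averaging over $S$ gives

$$1-\varepsilon\le\Pi_{\rm B}(r)+g(u_0,r)+u_0^{-1/2}\,\mathbb E\Delta(S).$$

Apply (8), and then let $u_0\to0$. This proves (5) and Theorem 1. ∎

### B. Proof of Theorem 2

Fix $r$ above the relevant threshold, fix $r'$ strictly between the threshold and $r$, and put $N=\lfloor r/C(P)\rfloor$. Then $NP\to2r$. We construct schemes whose mean energy stays below $2r$, and whose error stays below $\varepsilon$, by fixed margins.

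A *keyed scheme* gives Alice and Bob an independent uniform variable on $[0,1)$ that Eve does not see. This key can supply any randomization. Alice knows the past noise, because $\eta_i=Y_i-X_i$.

**Lemma 3.** Consider a keyed scheme of length at most $N-1$ that uses $S$ only through a finite-valued function $T$. For every $\alpha>0$ there is an ordinary code of length $N$ whose energy and error are at most $1+\alpha$ times as large, and whose total leakage is larger by at most $\alpha$.

*Proof.* See Appendix C. ∎

Split $\mathbb R$ into $M$ intervals of equal standard Gaussian probability. The *index* of $k_0$ channel outputs is the number of the interval containing $k_0^{-1/2}\sum_iY_i$.

**Lemma 4.** Let $\pi$ be a positive probability vector on $\{1,\dots,M\}$ and let $\alpha>0$. For all large $k_0$ there is a feedback strategy of length $k_0$ with bounded inputs such that the law of the index is within $\alpha$ of $\pi$ in total variation, and $\frac12\mathbb E\|X\|^2\le D(\pi\|\mathrm{unif})+\alpha$.

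*Proof.* See Appendix D. ∎

We call this *steering to $\pi$*. Given $\mu$, let $y_j$ be its $(j-\frac12)/M$ quantile for $1\le j\le M$, and put $A(s)=\{j:(s-y_j)^2<d\}$. Then $|A(s)|/M$ is within $2/M$ of $q_\mu(s)$. We take $T=A(S)$, and write $J$ for the number of its values.

#### 1) Proof of part 3

Choose $(\mu,h)$ feasible for $\Pi_{\rm B}(r')$ with value above $1-\varepsilon$. Put

$$\pi_j=(1-\alpha)\int_{(j-1)/M}^{j/M}h+\frac\alpha M.$$

By convexity, $D(\pi\|\mathrm{unif})\le r'$. Let $\tau_T$ be a permutation that maps $A(S)$ onto $\{1,\dots,|A(S)|\}$.

The key selects a uniform permutation $\varpi$ of $\{1,\dots,M\}$. Alice steers to the vector $j\mapsto\pi_{\tau_T(\varpi(j))}$. On seeing index $j$, Bob outputs $y_{\varpi(j)}$. His success probability is at least

$$(1-\alpha)\,\mathbb E\beta_h(|A(S)|/M)-\alpha.$$

For large $M$ and small $\alpha$, this exceeds $1-\varepsilon$ and the energy is below $2r$.

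Alice's strategy depends on $S$ and the key only through $\tau_T\circ\varpi$, which is independent of $S$. So the keyed scheme leaks nothing. Its length does not depend on $P$. Lemma 3 now gives, for all small $P$, codes of length $N$ with arbitrarily small leakage.

#### 2) Coding procedure for parts 1 and 2

Let $\lambda\in[0,\infty]$, with $\lambda=0$ for part 2. Choose $(\mu,\rho)$ feasible for $\Pi_\lambda(r')$ with value above $1-\varepsilon$. Put $q_T=|A(S)|/M$ and $\rho_T=\mathbb E[\rho(S)\mid T]$. For large $M$, continuity and concavity of $g$ give $\mathbb Eg(q_T,\rho_T)>1-\varepsilon$. Also $\mathbb E\rho_T\le r'$ and $\operatorname{sd}\rho_T\le\lambda r'$.

*Steering.* For a value $t$ of $T$, spread mass $g(q_t,\rho_t)$ uniformly over the corresponding set $A(s)$, and spread the rest uniformly over its complement. Mix this vector with the uniform one, giving the latter weight $\alpha$. The divergence from uniform is at most $\rho_t$. Lemma 4 gives strategies of a common length $k_0$ and energy at most $2(\rho_t+\alpha)$. Bob outputs $y_j$ on seeing index $j$.

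*Spreading.* Fix an integer $L\ge k_0/\alpha$. Use $m=k_0+L-1$ blocks, each of $b=\lfloor(N-1)/m\rfloor$ channel uses, and put $n=mb\sim N$.

The key selects independent vectors $u_j$, uniform on $\{\pm b^{-1/2}\}^b$. In block $j$, Alice sends $\xi_ju_j$ for a scalar $\xi_j$, and Bob projects his output onto $u_j$. The projections form $m$ uses of the original channel. Steering runs on $k_0$ consecutive blocks, starting at a block that the key selects uniformly among the first $L$. In the other blocks $\xi_j=0$.

Let $a^0_{t,j}(\eta)$ be the average of $\xi_j^2$ over the key, with the noise sequence held fixed. It depends only on the noise in earlier blocks. Since $m/L\le1+\alpha$,

$$\mathbb Ea^0_{t,j}\le\frac{2(\rho_t+\alpha)}L\le\frac{e_t}m,\qquad e_t:=2(1+\alpha)(\rho_t+\alpha).$$

Moreover, $\operatorname{Var}a^0_{t,j}\to0$ as $b\to\infty$. Indeed, $a^0_{t,j}$ is the average over $u=(u_1,\dots,u_m)$ of a fixed bounded function of the $m$ projected noises. For independent copies $u,u'$, the two vectors of projected noises are standard Gaussian with coordinatewise correlations $\langle u_i,u_i'\rangle$. Expanding in Hermite polynomials bounds the covariance of the two function values by $c\max_i|\langle u_i,u_i'\rangle|$. The mean of this bound is at most $c\sqrt{m/b}$.

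Consequently $\Gamma_j(\eta):=\max_t(a^0_{t,j}(\eta)-e_t/m)^+$ satisfies $\mathbb E\Gamma_j\to0$.

*Padding.* The key now selects one of three modes:

- With probability $1-2\alpha$, Alice acts as above.
- With probability $\alpha$, she is silent.
- With probability $\alpha$, she sends $\xi_ju_j$ with $\xi_j=\big[(e_t/m+\Gamma_j-(1-2\alpha)a^0_{t,j})/\alpha\big]^{1/2}$.

Call the resulting strategy $\mathcal S_t$. Its amplitudes $\xi_j$ are bounded uniformly in $b$. With the noise fixed, $\xi_j$ is independent of $u_j,\dots,u_m$, and the key average of $\xi_j^2$ is exactly

$$a_{t,j}(\eta)=e_t/m+\Gamma_j(\eta).\tag{9}$$

The mean energy given $T=t$ is $e_t+o(1)$. Fix $\alpha$ so small that the error is below $\varepsilon$, that $\mathbb Ee_T<2r$, and that $\operatorname{sd}e_T<2\lambda r$ if $\lambda>0$. If $\lambda=0$, then $e_t$ does not depend on $t$.

*Eve's likelihood ratio.* For real $z$, let $z\mathcal S_t$ compute the same $\xi_j$ from the key and the noise, but send $z\xi_ju_j$. As in [1], [2], we analyze an eavesdropper who is also told $\eta$. Put $\widetilde\gamma=\sigma_e^{-2}+\widetilde\sigma_e^{-2}$ and

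$$w_i=\widetilde\gamma^{-1/2}\big(Z_i/\sigma_e^2+(\widetilde Z_i-\eta_i)/\widetilde\sigma_e^2\big).$$

Let $w_{(j)}$ be the part of $w$ in block $j$. Below, $\mathbb E_0$ and $L^2$ refer to the law of $(\eta,W)$ when Alice is silent.

**Lemma 5.** The likelihood ratio of $(\eta,W)$ under $z\mathcal S_t$, relative to silence, is $\sum_{k\ge0}z^k\Lambda_{t,k}$. Here $\Lambda_{t,0}=1$, $\Lambda_{t,1}=0$,

$$\Lambda_{t,2}=\frac{\widetilde\gamma}{2b}\sum_{j=1}^ma_{t,j}(\eta)\big(\|w_{(j)}\|^2-b\big),\qquad\text{and}\qquad\|\Lambda_{t,k}\|_{L^2}\le\Big(\frac{c_1}{kb}\Big)^{k/4}\quad(k\ge1),$$

where $c_1$ does not depend on $b$, $k$ or $t$.

*Proof.* See Appendix E. ∎

#### 3) Proof of part 1

Alice uses $\mathcal S_T$. Let $\Lambda_t$ be the likelihood ratio of $W$ alone given $T=t$, and let $\bar\Lambda$ be its average over $T$. We obtain $\Lambda_t$ by applying $\mathbb E_0[\,\cdot\mid W]$ to the series of Lemma 5 at $z=1$.

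Under silence, $\mathbb E_0[w_i\mid W]=\sqrt{\gamma/\widetilde\gamma}\,\zeta_i$. Hence $\mathbb E_0[w_i^2-1\mid W]=(\gamma/\widetilde\gamma)(\zeta_i^2-1)$. The terms with $k\ge3$ have total norm $O(b^{-3/4})$. So (9) gives

$$\sqrt n\,(\Lambda_t-\bar\Lambda)=\frac{\gamma(e_t-\mathbb Ee_T)}2\cdot\frac{\|\zeta\|^2-n}{\sqrt n}+o(1)\quad\text{in }L^2.\tag{10}$$

The last fraction has variance $2$ and bounded fourth moment. Also $\Lambda_t\to1$ in $L^2$, and $\Lambda_t\ge\alpha$ because of the silent mode. Use the inequality

$$x\ln(x/y)-x+y\le\frac{(x-y)^2}{2\min(x,y)}$$

with $x=\Lambda_t$ and $y=\bar\Lambda$. By (10) and uniform integrability,

$$n\ell\le\frac{\gamma^2}4\operatorname{Var}e_T+o(1).\tag{11}$$

On the other hand, $nN\delta\to\gamma^2\lambda^2r^2$, which is strictly larger than $\frac{\gamma^2}4\operatorname{Var}e_T$. Thus $\ell<N\delta$ for small $P$, and Lemma 3 completes the proof.

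#### 4) Proof of part 2

Now $e_t$ is constant, so $\Lambda_{t,0}$, $\Lambda_{t,1}$ and $\Lambda_{t,2}$ do not depend on $t$. We cancel the following terms with decoys.

**Lemma 6.** Let $K\ge3$ be an integer, $0<\theta<1$ and $\bar z=2K/\theta$. There is a signed measure $\nu=\nu^+-\nu^-$ on $\{1\le|z|\le\bar z\}$ with

$$\int z^2\,d|\nu|\le\theta,\qquad\int z^k\,d\nu=1\quad(3\le k\le K).$$

*Proof.* See Appendix F. ∎

Given $T=t$, the key selects a strategy from the mixture

$$\frac1\kappa\Big[\mathcal S_t+\int z\mathcal S_t\,d\nu^-(z)+\sum_{t'\ne t}\int z\mathcal S_{t'}\,d\nu^+(z)\Big],\qquad\kappa=1+\|\nu^-\|+(J-1)\|\nu^+\|.\tag{12}$$

The normalizer $\kappa$ is the same for all $t$ and is at most $1+J\theta$. Bob decodes as before.

The error grows by at most $J\theta$. All the $\mathcal S_t$ have the same mean energy, so the energy grows by a factor of at most $1+J\theta$. Fix $\theta$ small enough to preserve both margins.

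Let $\widetilde\Lambda_t$ be the likelihood ratio of $(\eta,W)$ under (12). Adding and subtracting the missing term $t'=t$ gives

$$\kappa\widetilde\Lambda_t=\sum_{k\ge0}\Big(1-\int z^kd\nu\Big)\Lambda_{t,k}+(\text{a function that does not depend on }t).$$

The terms with $k\le2$ do not depend on $t$, and those with $3\le k\le K$ vanish. Choose $K=\lfloor(\theta^4b/(256c_1))^{1/3}\rfloor$. Then $c_1\bar z^4/(kb)\le1/16$ for $k>K$, and so

$$\|\widetilde\Lambda_t-\widetilde\Lambda_{t'}\|_{L^2}\le4\sum_{k>K}\Big(\frac{c_1\bar z^4}{kb}\Big)^{k/4}\le4\cdot2^{-K}.$$

Every component of (12) is silent with probability at least $\alpha$, so $\widetilde\Lambda_t\ge\alpha$. Bounding divergence by $\chi^2$-divergence, we obtain for small $P$

$$\ell\le I(T;\eta,W)\le\frac{16}\alpha\,4^{-K}\le e^{-cN^{1/3}}.\tag{13}$$

If $P^{1/3}\ln(1/\delta)\to0$, this is eventually below $N\delta$. Lemma 3 completes the proof of Theorem 2. ∎

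*Proof of Corollary 1.* The upper bounds follow from (11) with $\lambda=\infty$, from (13), and from the proof of part 3, each combined with Lemma 3. If a lower bound failed along a subsequence, we could apply (4) with $\lambda=0$, or (5), at a slightly larger $r$. This would contradict $r<r_0$ or $r<r_{\rm B}$. ∎

### C. Proof of Theorem 3

**Step (a): maximizers.** Fix $r>0$. The suprema $\Pi_0(r)=\sup_\mu\mathbb Eg(q_\mu,r)$ and $\Pi_{\rm B}(r)$ are attained, as we now check.

By Helly's theorem, a maximizing sequence has a subsequence on which $\mu$ converges vaguely and $h$ converges almost everywhere. Then $q_\mu$ converges off a countable set. The bound on $\int h\ln h$ gives uniform integrability, so $\beta_h$ converges uniformly. Fatou's lemma preserves that bound. Any mass lost by $\mu$ can be restored without lowering the objective.

Every maximizer $\mu$ of $\Pi_0(r)$ satisfies $q_\mu(S)>0$ almost surely. Otherwise, replace $\mu$ by $(1-\alpha)\mu+\alpha P_S$. By concavity the loss is at most $\alpha$. The gain on $\{q_\mu=0\}$, divided by $\alpha$, tends to infinity as $\alpha\to0$, because $g(u,r)/u\to\infty$.

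Since $q_\mu(s)\to0$ as $|s|\to\infty$, it follows that

$$\mathbb P[0<q_\mu(S)<u]>0\quad\text{for every }u>0.\tag{14}$$

**Step (b): $r_0<r_{\rm B}$.** Suppose $\Pi_{\rm B}(r)=\Pi_0(r)$, and let $(\mu,h)$ attain $\Pi_{\rm B}(r)$. Since $\beta_h\le g(\cdot,r)$, the measure $\mu$ also attains $\Pi_0(r)$, and $\beta_h(q_\mu(S))=g(q_\mu(S),r)$ almost surely.

For $0<u<e^{-r}$ we have $\mathrm{kl}(g(u,r)\|u)=r$. So $\beta_h(u)=g(u,r)$ forces equality in Jensen's inequality $\mathrm{kl}(\beta_h(u)\|u)\le\int h\ln h$. Then $h$ takes two different constant values on $(0,u)$ and $(u,1)$. This can happen for at most one $u$, which contradicts (14).

Thus $\Pi_{\rm B}(r)<\Pi_0(r)$ for every $r>0$, and Lemma 1(2) gives $r_0<r_{\rm B}$.

**Step (c): $r_\lambda<r_0$.** Let $\mu$ attain $\Pi_0(r)$. For $0<u<e^{-r}$ and $p=g(u,r)$,

$$\frac{\partial g}{\partial r}(u,r)=\Big(\ln\frac{p(1-u)}{u(1-p)}\Big)^{-1}.$$

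This is positive and tends to $0$ as $u\downarrow0$. By (14), there are two compact intervals in $(0,e^{-r})$, each containing $q_\mu(S)$ with positive probability, such that the derivative is everywhere larger on the first than on the second.

Starting from $\rho\equiv r$, move a small amount of the mean of $\rho$ from the second event to the first. This increases the objective and is feasible for any given $\lambda>0$. Hence $\Pi_\lambda(r)>\Pi_0(r)$, and $r_\lambda<r_0$.

Replacing $\rho$ by its mean shows $\Pi_\lambda(r)\le\Pi_0(r)+\sqrt{\lambda r/2}$. Truncating $\rho$ shows $\Pi_\lambda(r)\to\Pi_\infty(r)$ as $\lambda\to\infty$. These facts give the two limits of $r_\lambda$.

**Step (d): explicit estimates.** Let $\widehat S$ be $S$ plus independent noise uniform on $(-\sqrt d,\sqrt d)$. The Gaussian bound on differential entropy gives

$$I(S;\widehat S)\le\tfrac12\ln\big(2\pi e(\sigma_s^2+d/3)\big)-\ln(2\sqrt d).$$

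This is the first bound in (2). The second follows from (16) in Appendix A.

Now let $\mu$ attain $\Pi_0(r_0)$, and put $p(s)=g(q_\mu(s),r_0)$. Let $f_S$ be the density of $S$. Take $x>\sqrt d$ with $\varepsilon':=\varepsilon/(2xf_S(x))\le\frac12$. Let $\bar p,\bar q$ be the averages of $p,q_\mu$ over $[-x,x]$.

We have $1-\bar p\le\varepsilon'$. Since $\int_{\mathbb R}q_\mu=2\sqrt d$, we also have $\bar q\le\sqrt d/x$. By convexity,

$$r_0\ge\mathrm{kl}(\bar p\|\bar q)\ge(1-\varepsilon')\ln\frac x{\sqrt d}-H_{\rm b}(\varepsilon').\tag{15}$$

Take $x=(1-\alpha)\sigma_sQ^{-1}(\varepsilon/2)$. As $\varepsilon\to0$, the quantity $\varepsilon'$ is eventually bounded by a positive power of $\varepsilon$. Letting $\alpha\to0$ afterwards and using (2) proves the last assertion. ∎

## V. Conclusion and Future Work

For fixed $d$, $\varepsilon$ and noise variances, we have found the low-SNR limit of $\mathcal C_{\rm s}^{\rm f}/C(P)$ outside one window of secrecy thresholds. Secrecy has a first-order cost, and this cost is paid in two stages, at $\delta\asymp P^2$ and at $\ln(1/\delta)\asymp P^{-1/3}$.

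Inside the second window we know only that the limit points of $N^*C(P)$ lie in $[r_0,r_{\rm B}]$. Finding the curve there amounts to finding the constant in the exponent of Corollary 1. Two other questions remain open: how fast the limits are approached, and how much feedback precision is needed, since Lemma 3 relies on the exact feedback of the model.

## Appendix A: Proof of Lemma 1

1) Joint convexity of $\mathrm{kl}$ makes $g$ concave. Monotonicity in $x$ is clear, and monotonicity in $u$ follows from concavity and $g(1,x)=1$. By concavity and Pinsker's inequality,

$$g(u,x+y)-g(u,x)\le g(u,y)-u\le\sqrt{y/2}.$$

The bounds $u\le g(u,x)\le(x+\ln2)/\ln(1/u)$ give continuity at $u=0$ and $u=1$. For fixed $a$, $\mathrm{kl}(au\|u)\to0$ as $u\to0$, which gives $g(u,x)/u\to\infty$.

2) Jensen's inequality gives $\beta_h(u)\le g(u,\int h\ln h)$, so $\Pi_{\rm B}\le\Pi_0$. The other comparisons are immediate. Mixing feasible pairs shows that $\Pi_\lambda$ is concave.

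For $\Pi_{\rm B}$, take densities $h_1,h_2$ and a weight $a\in(0,1)$. Compress their graphs horizontally to lengths $a$ and $1-a$, join them, and rearrange in nonincreasing order. The resulting $h$ has the weighted average value of $\int h\ln h$, and

$$\beta_h(au_1+(1-a)u_2)\ge a\beta_{h_1}(u_1)+(1-a)\beta_{h_2}(u_2).$$

Mixing the measures $\mu$ with the same weights proves concavity.

Next, let $\mu$ be uniform on the midpoints of $M$ equal cells of $[-M\sqrt d,M\sqrt d]$, and let $h=M$ on $[0,1/M]$. This gives

$$\Pi_{\rm B}(\ln M)\ge1-2Q(M\sqrt d/\sigma_s).\tag{16}$$

So all the functions tend to $1$ as $r\to\infty$. Part 1 gives $\Pi_\infty(r)\le\mathbb P[S^2<d]+\sqrt{r/2}$, so the thresholds are positive. A concave nondecreasing function on $(0,\infty)$ with limit $1$ is continuous, and is strictly increasing while below $1$.

3) By the chain rule, $D(P_{Y^N|S=s}\|P_{\eta^N})=\mathbb E[\|X\|^2\mid S=s]/(2\sigma_\eta^2)$. Apply data processing to the event $(s-\psi)^2<d$. ∎

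## Appendix B: Proof of Lemma 2

Given $(S,\eta^N)$, the $W_i$ are independent Gaussian vectors with means $v_i=(X_i,Y_i)^{\mathsf T}$ and covariance $\Sigma=\operatorname{diag}(\sigma_e^2,\widetilde\sigma_e^2)$. Also

$$\imath=\tfrac12\sum_iv_i^{\mathsf T}\mathsf Hv_i,\qquad \mathsf H=\begin{pmatrix}-1&1\\1&0\end{pmatrix}.$$

For a small symmetric matrix $\mathsf A$,

$$\mathbb E\big[e^{-W_i^{\mathsf T}\mathsf AW_i/2}\mid v_i\big]=\det(I+\Sigma\mathsf A)^{-1/2}\exp\big(-\tfrac12v_i^{\mathsf T}\mathsf A(I+\Sigma\mathsf A)^{-1}v_i\big).$$

Choose $\mathsf A=\theta\mathsf H(I-\theta\Sigma\mathsf H)^{-1}$, so that $\mathsf A(I+\Sigma\mathsf A)^{-1}=\theta\mathsf H$. Put

$$f_i=\det(I+\Sigma\mathsf A)^{1/2}e^{-W_i^{\mathsf T}\mathsf AW_i/2},\qquad f=\prod_if_i.$$

Then $\mathbb E[f\mid S,\eta^N]=e^{-\theta\imath}$.

Apply the same integral with $2\mathsf A$. The determinant factor is $1+O(\theta^2)$, and the exponent is $-\theta v_i^{\mathsf T}\mathsf Hv_i+O(\theta^2)\|v_i\|^2$. Hence

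$$\mathbb E[f_i^2\mid v_i]\le\exp\big(c\theta^2(1+X_i^2+\eta_i^2)-\theta X_i^2-2\theta X_i\eta_i\big).$$

Integrating over $\eta_i$, which is independent of the past and of $X_i$, bounds this by $\exp\big(c'\theta^2+(c'\theta^2-\theta)X_i^2\big)$. For small $\theta$ this is at most $e^{c'\theta^2}$. Successive conditioning gives $\mathbb Ef^2\le e^{c'N\theta^2}$. ∎

## Appendix C: Proof of Lemma 3

Send $X_1=0$, and use the fractional part of $aY_1$ as the key, for a large constant $a$. Run the scheme from time $2$, and stay silent after it ends.

Given $W_1$, the variable $Y_1$ is Gaussian with a fixed variance $v>0$. By Poisson summation, the conditional density of the key is everywhere within

$$\alpha'=2\sum_{k\ge1}e^{-2\pi^2k^2a^2v}$$

of $1$. So the energy and the error grow by a factor of at most $1+\alpha'$.

Given $W_1$, the channel from $T$ to $(W_2,\dots,W_N)$ is a mixture that gives weight $1-\alpha'$ to the channel of the keyed scheme. Mutual information is convex in the channel, and $W_1$ is independent of $S$. So the leakage grows by at most $\alpha'H(T)$. Let $a\to\infty$. ∎

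## Appendix D: Proof of Lemma 4

This is a discrete form of Föllmer's construction [6], [7]. Let $G$ be standard normal. Start from the density, relative to the law of $G$, that equals $M\pi_j$ on the $j$th interval. Smooth it slightly and renormalize. We obtain a density $f$ that is bounded above and away from zero and has bounded derivatives. Its interval masses are within $\alpha/2$ of $\pi$ in total variation, and $\mathbb E[f(G)\ln f(G)]\le D(\pi\|\mathrm{unif})+\alpha/2$.

The function $F(t,y)=\ln\mathbb Ef(y+\sqrt{1-t}\,G)$ has bounded derivatives. It satisfies $F(0,0)=0$ and

$$F_t+\tfrac12F_{yy}+\tfrac12F_y^2=0.$$

Put $B_i=k_0^{-1/2}\sum_{j\le i}Y_j$, and send $X_i=k_0^{-1/2}F_y((i-1)/k_0,B_{i-1})$. Taylor's formula gives

$$\mathbb E\big[F(i/k_0,B_i)-F((i-1)/k_0,B_{i-1})\big]=\tfrac12\mathbb EX_i^2+O(k_0^{-3/2}).$$

Summing over $i$,

$$\mathbb E\ln f(B_{k_0})=\tfrac12\mathbb E\|X\|^2+O(k_0^{-1/2}).$$

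Data processing gives $D(P_{B_{k_0}}\|P_G)\le\frac12\mathbb E\|X\|^2$. Subtracting, the divergence of $P_{B_{k_0}}$ from the law $f\,dP_G$ is $O(k_0^{-1/2})$. So $P_{B_{k_0}}$ converges to that law in total variation. Since $\ln f$ is bounded, $\frac12\mathbb E\|X\|^2\to\mathbb E[f(G)\ln f(G)]$. ∎

## Appendix E: Proof of Lemma 5

Let $x=\sqrt{\widetilde\gamma}\,(\xi_1u_1,\dots,\xi_mu_m)$, which is a function of the key and $\eta$. Under silence, $w$ is standard Gaussian and independent of $\eta$. The likelihood ratio is the key average of

$$e^{z\langle x,w\rangle-z^2\|x\|^2/2}=\sum_{k\ge0}z^kH_k(x,w).$$

These Hermite polynomials satisfy

$$\mathbb E_w[H_k(x,w)H_l(x',w)]=\mathbf 1\{k=l\}\,\langle x,x'\rangle^k/k!.$$

Let $\Lambda_{t,k}$ be the key average of $H_k$. Then $\|\Lambda_{t,k}\|_{L^2}^2=\mathbb E\langle x,x'\rangle^k/k!$, where $x,x'$ use independent keys and the same noise.

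If $|\xi_j|\le A$, then $|\langle x,x'\rangle|\le\widetilde\gamma A^2\sum_j|\langle u_j,u_j'\rangle|$. Khintchine's inequality gives $(\mathbb E|\langle u_j,u_j'\rangle|^k)^{1/k}\le\sqrt{k/b}$. Together with $k!\ge(k/e)^k$, this proves the norm bound with $c_1=(e\widetilde\gamma A^2m)^2$.

Finally, $H_1=\langle x,w\rangle$ and $H_2=\frac12(\langle x,w\rangle^2-\|x\|^2)$. With the noise fixed, $u_j$ has mean zero and covariance $I/b$, and it is independent of $(\xi_1,\dots,\xi_j,u_1,\dots,u_{j-1})$. So the key average of $H_1$ vanishes, as do the terms of $H_2$ that involve two different blocks. The remaining terms give the stated $\Lambda_{t,2}$. ∎

## Appendix F: Proof of Lemma 6

Let $p$ be a real polynomial of degree at most $K$ with $p(0)=0$, and let $B=\max_{|z|\le\bar z}|p(z)|$. Bernstein's inequality states that $|p'(z)|\le KB/\sqrt{\bar z^2-z^2}$ for $|z|<\bar z$. For $|z|\le1$ this is at most $\theta B$. Hence $|p|\le\theta B$ on $[-1,1]$, and the maximum $B$ is attained on $E=\{1\le|z|\le\bar z\}$.

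Thus $|p(1)|\le\theta\max_E|p|$ for all such $p$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\tau$ on $E$ with total variation at most $\theta$ and $\int p\,d\tau=p(1)$ for all such $p$. Take $d\nu=z^{-2}d\tau$, and apply the identity to $p(z)=z^{k-2}$. ∎
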